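# The Price of Duplication Invariance in Feature Importance

Claude

*Autonomous unpublished manuscript*

## Abstract

A score that explains a natural phenomenon should not change when a feature is measured twice, and it should notice features that matter only in combination. Marginal Contribution Feature Importance (MCI) meets both demands, but it evaluates exponentially many sets of features. The Shapley value is cheap to estimate, but duplicates distort it. We prove that no score combines the advantages of the two. Every score with the dummy, marginal contribution and duplication invariance properties requires $2^{\Omega(n)}$ evaluations to be estimated to constant accuracy on $n$ features. Every such score is also NP-hard to estimate, under randomized reductions, when the evaluation function is given as a circuit. We then describe everything that a duplication invariant score of polynomial cost can depend on. This determines the cost of detecting any given feature up to a factor of about two in the exponent. For an XOR of $k$ features the optimal exponent is exactly $\lfloor k/2\rfloor$, and we attain it with a new score based on zero-sum games.

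## 1 Introduction

Catav et al. [1] separated two uses of feature importance: explaining a model, and explaining the phenomenon that produced the data. In the second, *natural*, scenario, the Shapley value [2, 3] has a serious defect. If a scientist measures several proteins that carry the same information, each loses importance, and the scores of the other proteins move as well. Their remedy, MCI, is invariant to duplication and detects interactions of every order. However, it maximizes over all sets of features, whereas the Shapley value can be estimated from a few random sets [4]. This cost was one of the main motivations for later work [5].

It is therefore natural to ask whether some other score is as robust as MCI and as cheap as the Shapley value. A lower bound for MCI does not answer this question. Neither does the difficulty of recognizing duplicates, because a score is free to ignore differences that are hard to find. Once the elimination and minimalism axioms of [1] are dropped, the score is largely unconstrained, and a lower bound must cover all the ways of defining it.

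We show that the answer is negative. The reason is an evaluation function whose appearance depends on how many copies of each feature are present. With one choice of multiplicities, no efficient algorithm can tell it from a function in which a feature $f$ is useless. With another, no efficient algorithm can tell it from a function in which nothing can be predicted without $f$ or a copy of $f$.

Our contributions are as follows.

1. We prove that the dummy, marginal contribution and duplication invariance properties force $2^{\Omega(n)}$ evaluations, even when they hold only approximately.
2. We identify the sets of features on which a duplication invariant score of polynomial cost can depend. This yields the best approximations of MCI from below by such scores.
3. We show that detecting a pure interaction of $k$ features has exponent exactly $\lfloor k/2\rfloor$. The exponent can rise to $k-1$ when the data contain a second explanation of the target.
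4. We prove that no score with the three properties can be estimated in polynomial time from an explicit circuit, unless $\mathrm{NP}=\mathrm{RP}$.

## 2 Definitions and Notations

We use the framework of [1], normalized to $[0,1]$. An *evaluation function* on a finite set $F$ of features is a monotone function $\nu:2^F\to[0,1]$ with $\nu(\emptyset)=0$. The value $\nu(S)$ is the predictive power of $S$, and obtaining it usually means training a model. Write
$$\Delta(f,S,\nu)=\nu(S\cup\{f\})-\nu(S).$$
A *score* $I$ assigns a real number $I_\nu(f)$ to every $F$, $\nu$ and $f\in F$. Features are drawn from an infinite supply of names.

The *Shapley value* averages $\Delta(f,S,\nu)$ over the sets $S$ that precede $f$ in a random order. *Ablation* takes $S=F\setminus\{f\}$, and *bivariate association* takes $S=\emptyset$. Finally,
$$\mathrm{MCI}_\nu(f)=\max_{S\subseteq F}\Delta(f,S,\nu).$$

Two features $x,y$ are *duplicates* if $\nu(S\cup\{x\})=\nu(S\cup\{y\})=\nu(S\cup\{x,y\})$ for all $S$. *Eliminating* $x$ means restricting $\nu$ to the subsets of $F\setminus\{x\}$.

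**Definition 1.** We consider three properties, all of which hold for MCI [1].

1. **Dummy:** if $\Delta(f,S,\nu)=0$ for all $S$, then $I_\nu(f)=0$.
2. **Marginal contribution:** $I_\nu(f)\ge\nu(F)-\nu(F\setminus\{f\})$.
3. **Duplication invariance:** eliminating one of two duplicates leaves the scores of all remaining features unchanged.

**Definition 2.** Let $q_I(n,\epsilon)$ be the least worst-case number of adaptive queries to $\nu$ with which a randomized algorithm estimates $I_\nu(f)$ within $\epsilon$, with probability at least $2/3$, for all $\nu$ and $f$ with $|F|\le n$. The score *has exponent* $d\ge0$ if $q_I(n,\epsilon)=O(n^d)$ for every fixed $\epsilon>0$.

Queries are answered exactly, which only strengthens the lower bounds. The Shapley value needs $O(1/\epsilon^2)$ queries, so it has exponent $0$.

The *pure interaction* of a set $R\subseteq F$ is $\nu(S)=\mathbf 1[R\subseteq S]$. It is the mutual information between $S$ and the target when the features are independent fair bits and the target is the XOR of $R$. In fact, every $\{0,1\}$-valued evaluation function is a mutual information, by a standard secret sharing scheme [6]. Let the target be a fair bit. Independently for each minimal set of value $1$, give its members random bits whose XOR is the target.

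**Earlier work.** Robustness to replication has been studied for data markets [7, 8] and for weighting points in a metric space [9]. Harel et al. [10] showed that the MCI axioms conflict with consistency between local and global scores. Burnat and Davidson [11] showed that Shapley payments conflict with resistance to false names. These conflicts are logical, while ours is computational. Uribarri and Matakos [12] give lower bounds for one particular score, the exact Shapley value. We know of no earlier lower bound covering all scores that satisfy Definition 1.

Our query bounds concern algorithms that learn about the data only through $\nu$. They do not cover methods that transform the data columns [5] or cluster them using outside evidence [11].

## 3 The Cost of Duplication Invariance

All proofs are given in Appendix A.

### 3.1 An Exponential Lower Bound

Any two of the three properties can be had with at most two queries. Ablation has the first two, bivariate association has the first and third, and $I_\nu(f)=\nu(F)$ has the last two.

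**Theorem 1.** *Every score with the dummy, marginal contribution and duplication invariance properties satisfies*
$$q_I(n,1/5)=2^{\Omega(n)}.$$

Since $2^n$ queries determine $\nu$, MCI is optimal among these scores up to the constant in the exponent. The theorem assumes no symmetry, linearity or continuity, and its proof uses only $\{0,1\}$-valued functions.

The same bound holds if the three properties are satisfied only up to a small additive error. It also holds, at accuracy $1/8$, for the obvious repair of the Shapley value, which first merges all duplicates. Both statements are made precise in Appendix A.II.

### 3.2 Scores of Polynomial Cost

We next ask what a duplication invariant score can see with polynomially many queries. It can inspect all small sets. It can also group the features that behave alike on small sets, inspect unions of groups, and repeat. The following procedure, which resembles color refinement for graphs [13], makes this precise.

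**Definition 3.** Fix $k\ge1$ and let $\mathcal P_0=\{F\}$. Place $x$ and $y$ in the same block of $\mathcal P_{i+1}$ if
$$\nu(U\cup A\cup\{x\})=\nu(U\cup A\cup\{y\})$$
for every union $U$ of blocks of $\mathcal P_i$, possibly empty, and every $A\subseteq F$ with $|A|<k$. By induction each partition refines the previous one, so the sequence reaches a limit $\mathcal P$.

A set is *$k$-visible* if it equals $U\cup A$, where $U$ is a union of blocks of $\mathcal P$ and $|A|\le k$. The *visible MCI* is
$$\mathrm{MCI}^{(k)}_\nu(f)=\max\{\Delta(f,U\cup A,\nu):\ U\text{ a union of blocks of }\mathcal P,\ |A|<k\}.$$

An algorithm may query many other sets, such as random ones. The next theorem shows that their values cannot affect the score.

**Theorem 2.** *Let $I$ be duplication invariant with exponent $d$, and let $k\ge2\lfloor d\rfloor+1$. If an evaluation function $\omega$ on $F$ agrees with $\nu$ on the $k$-visible sets of $\nu$, then $I_\omega=I_\nu$.*

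For a feature $f$ that is not a dummy, let its *order* $\kappa(\nu,f)$ be the least $k$ with $\mathrm{MCI}^{(k)}_\nu(f)>0$. Let its *detection exponent* $d^*(\nu,f)$ be the infimum of the exponents of all scores that have the dummy and duplication invariance properties and satisfy $I_\nu(f)\ne0$.

**Theorem 3.** *The following hold.*

- **Upper envelope:** *If $I$ is duplication invariant, has exponent $d$ and never exceeds MCI, then $I\le\mathrm{MCI}^{(2\lfloor d\rfloor+1)}$.*
- **Attainment:** *$\mathrm{MCI}^{(k)}$ is the pointwise maximum of a family of duplication invariant scores that have exponent $k$ and lie between $0$ and MCI.*
- **Detection:** $\lfloor\kappa(\nu,f)/2\rfloor\le d^*(\nu,f)\le\kappa(\nu,f)$.

When all singleton values are distinct, every set is visible. Small perturbations do not, however, rescue a stable score. Suppose that $I$ is $L$-Lipschitz in the supremum norm and that Theorem 3 forces $I_\nu(f)=0$. Then $|I_\omega(f)|\le L\|\omega-\nu\|_\infty$ for every $\omega$ on the same features.

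### 3.3 The Exact Cost of an Interaction

The usual way to detect an interaction of $k$ features is to truncate MCI to sets of size less than $k$. This costs $\Theta(n^{k-1})$ queries. For a pure interaction, about the square root of this number is necessary and sufficient.

**Theorem 4.** *Let $|R|=k\ge2$ and $f\in R$. In both of the following cases $\kappa(\nu,f)=k$.*

1. *If $\nu(S)=\mathbf 1[R\subseteq S]$, then $d^*(\nu,f)=\lfloor k/2\rfloor$. Moreover, some duplication invariant score between $0$ and MCI gives $f$ importance $1$ and needs only $O(n^{\lfloor k/2\rfloor}\log n)$ queries, for fixed $k$ and $\epsilon$.*
2. *If $\nu(S)=\mathbf 1[R\subseteq S\text{ or }R'\subseteq S]$ on the disjoint union $F=R\cup R'$, where $|R'|=2k+1$, then $d^*(\nu,f)=k-1$.*

Thus the factor of two in Theorem 3 cannot be removed. Part 1 also shows that weakening the marginal contribution property does not help. Any score of polynomial cost with the other two properties gives importance *exactly zero* to all members of every sufficiently large XOR.

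For $k=2$, truncated MCI attains the bound in part 1. For larger $k$ we use the value of a zero-sum game. This value is unaffected by duplicated strategies, a fact that Balduzzi et al. [14] used to evaluate agents.

**Definition 4.** Let $k\ge3$, $r=k-1$ and $t=\lfloor k/2\rfloor$. A *frame* is a tuple $C=(C_1,\dots,C_r)$ of disjoint nonempty subsets of $F\setminus\{f\}$. A *transversal* of $J\subseteq[r]$ consists of one feature from each $C_j$ with $j\in J$.

For $|J|=t$, consider the game in which the maximizer picks a transversal $A$ of $J$, the minimizer picks a transversal $B$ of $[r]\setminus J$, and the payoff is $\Delta(f,A\cup B,\nu)$. Let $v_J(C)$ be its value in mixed strategies, and put
$$W(C)=4\min_{|J|=t}v_J(C)-4\max_j\nu(F\setminus C_j)-3\nu(F).$$
The *minimax contribution* of $f$ is the largest of $0$ and the numbers $W(C)$.

There are exponentially many frames. The subtracted terms ensure that at most one of them, up to reordering, has $W(C)>0$, and that it can be found quickly.

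### 3.4 Computation from an Explicit Description

The obstacle remains when the algorithm can read a full description of $\nu$.

**Theorem 5.** *Let $I$ have the dummy, marginal contribution and duplication invariance properties. Suppose that a randomized polynomial-time algorithm, given $f$ and a Boolean circuit promised to compute an evaluation function $\nu$, estimates $I_\nu(f)$ within $1/5$ with probability at least $2/3$. Then $\mathrm{NP}=\mathrm{RP}$.*

For the Shapley value, sampling solves this task in polynomial time. Our reduction follows the idea of Dobzinski and Vondrák [15] of turning a query lower bound into a hardness result through list decoding.

## 4 Conclusion

The exponential cost of MCI is shared by every score that ignores useless features, credits indispensable ones and is unaffected by duplicates. Duplication invariant scores of polynomial cost depend only on the visible sets, and detecting a pure interaction of $k$ features has exponent exactly $\lfloor k/2\rfloor$.

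These are worst-case results. They show that a fast method for the natural scenario must miss some interactions, assume structure in the data, or use information beyond the predictive power of feature sets. We leave open the best constant in the exponent of Theorem 1 and the exact value of $d^*(\nu,f)$ in general.

## A Proofs

### A.I Expansions and Hiding

Fix the feature $f$ being scored. Let $\pi:E\to F$ be a surjection with $f\in E\cap F$ and $\pi(f)=f$. The evaluation function $\nu\pi:S\mapsto\nu(\pi(S))$ on $E$ is an *expansion* of $\nu$. Renaming features other than $f$ is a special case.

**Lemma 1.** *If $I$ is duplication invariant, then $I_{\nu\pi}(f)=I_\nu(f)$.*

*Proof.* First let $E\cap F=\{f\}$. Extend $\pi$ by the identity on $F$, which gives an expansion on $E\cup F$. Features with the same image are duplicates. Eliminating $E\setminus\{f\}$ gives $\nu$, and eliminating $F\setminus\{f\}$ gives $\nu\pi$. In both cases each eliminated feature has a duplicate that remains, so the score of $f$ is preserved.

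In general, take a copy of $\nu\pi$ in which all features except $f$ have new names. It is an expansion of both $\nu$ and $\nu\pi$, and the first case applies twice. ∎

A finitely supported random evaluation function $\beta$ on $E$ is *$\delta$-hidden* in a fixed evaluation function $H$ on $E$ if $\Pr[\beta(S)\ne H(S)]\le\delta$ for every $S$. The next lemma is the standard argument for value oracles; see, for example, [16].

**Lemma 2.** *If $\beta$ is $\delta$-hidden in $H$ and $\delta\,q_I(|E|,\epsilon)<1/3$, then some outcome of $\beta$ satisfies $|I_\beta(f)-I_H(f)|\le2\epsilon$.*

*Proof.* Run an optimal algorithm on $H$ and on $\beta$ with the same coins. Its queries to $H$ are independent of $\beta$, so the two runs differ with probability less than $1/3$. Each run errs with probability at most $1/3$. Hence, with positive probability, the outputs are equal and both are accurate. ∎

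**Shuffled expansions.** We use the following operation twice. Let $\tau:E\to F$ be a surjection with $\tau(f)=f$, and call $\tau(e)$ the *type* of $e$. Suppose that some types $x$ have one *marked* feature $e_x\ne f$ of that type.

Add copies of the marked features to obtain $E^+$, and let $\pi_0:E^+\to E$ send each copy to its original and fix $E$. Copies inherit their types. For each type with a marked feature, permute the features of that type other than $f$, uniformly and independently. Call the resulting permutation $\sigma$ and put $\pi=\pi_0\sigma$.

Then $\tau\pi=\tau\pi_0$ does not depend on $\sigma$. Moreover, features of different types have independent images under $\pi$.

### A.II Proof of Theorem 1

Let $a\ge1$ be an integer, and put $K=4a$, $s=24a$ and $M=32s$. On $\{f\}\cup[K]$ define
$$G(T)=\mathbf 1\big[f\in T\text{ and }|T\cap[K]|\ge2a\big].$$
Let $D$ be a set of $M$ new features. On $E=D\cup\{f\}$ define
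$$H(S)=\mathbf 1\big[|S\cap D|\ge s\big].$$
The marginal contribution property gives $I_G(f)\ge1$, and the dummy property gives $I_H(f)=0$. Suppose that $q_I(8M+1,\epsilon)<2^a/3$.

Choose distinct marked features $e_1,\dots,e_K\in D$ uniformly at random, and let $Q$ be their set. Put $\tau(e_j)=j$ and $\tau(f)=f$. Each unmarked feature of $D$ independently gets type $f$ with probability $1/2$, and otherwise a uniform type in $[K]$. Define the evaluation function
$$\beta(S)=G(\tau(S))\cdot\mathbf 1\big[|S\cap D|\ge s\text{ or }|S\cap Q|\ge a\big].$$

**Step 1: $\beta$ is $2^{-a}$-hidden in $H$.** If $|S\cap D|<s$, a disagreement requires $|S\cap Q|\ge a$. Any $a$ specified marked features all lie in $S$ with probability at most $(s/M)^a$. The probability of a disagreement is therefore at most $2^{4a}32^{-a}=2^{-a}$.

If $|S\cap D|\ge s$, a disagreement requires $G(\tau(S))=0$. Given $Q$, the set $S\cap D$ contains at least $20a$ unmarked features. Either none of them has type $f$, or all their types lie in $\{f\}\cup T$ for some $T\subseteq[K]$ of size $2a$. The probability is at most
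$$2^{-20a}+2^{4a}(3/4)^{20a}\le2^{-20a}+2^{-4a}\le2^{-a}.$$

By Lemma 2, we can fix an outcome with $|I_\beta(f)-I_H(f)|\le2\epsilon$.

**Step 2: an expansion of $\beta$ is $2^{-a}$-hidden in an expansion of $G$.** If type $j\in[K]$ has $u_j$ unmarked features, add $7u_j$ copies of $e_j$. Take the shuffled expansion $\pi$, which has at most $8M+1$ features. The function $G^+=G\tau\pi$ is a fixed expansion of $G$, and $\beta\pi\le G^+$.

Suppose that $G^+(S)=1$. Choose $2a$ members of $S$ with distinct types in $[K]$. Each is independently sent to an unmarked feature with probability at most $1/8$. If $\beta\pi(S)=0$, this happens to more than $a$ of them. That event has probability at most $2^{2a}8^{-a}=2^{-a}$.

Lemma 2 now gives an outcome with $|I_{\beta\pi}(f)-I_{G^+}(f)|\le2\epsilon$. By Lemma 1,
$$1\le I_G(f)=I_{G^+}(f)\le I_{\beta\pi}(f)+2\epsilon=I_\beta(f)+2\epsilon\le I_H(f)+4\epsilon=4\epsilon.\tag{1}$$
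This is false for $\epsilon<1/4$. Hence $q_I(6144a+1,\epsilon)\ge2^a/3$ for all $a\ge1$ and $\epsilon<1/4$. ∎

**Two variants.** Suppose that the dummy property, the marginal contribution property and the conclusion of Lemma 1 each hold up to an additive error $\eta$. Then (1) becomes $1\le4\epsilon+4\eta$, so the bound holds whenever $\epsilon+\eta<1/4$.

Next, let $I_\nu(f)$ be the Shapley value of the class of $f$ after all duplicates are merged. This score has the dummy and duplication invariance properties, and $I_G(f)=(2a+1)/(4a+1)>1/2$. The chain (1), without its first inequality, proves the bound for $\epsilon=1/8$.

### A.III Proof of Theorem 2

Fix $f\in F$ and $\epsilon>0$, and put $t=\lfloor d\rfloor$ and $m=|F|$. We construct a single function $H$ such that $|I_\mu(f)-I_H(f)|\le4\epsilon$ for both $\mu=\nu$ and $\mu=\omega$. Since $\epsilon$ is arbitrary, this proves the theorem.

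Let $\mathcal P$ be the limit partition of $\nu$, and let $\rho$ send each feature to a fixed representative of its block. If $U$ is a union of blocks and $|A|\le k$, then
$$\mu(U\cup A)=\nu(U\cup A)=\nu(U\cup\rho(A)).\tag{2}$$
The first equality is the hypothesis. For the second, replace the members of $A$ one at a time, using that $\mathcal P$ is a fixed point of the refinement.

**The construction.** Let $M$ be large and $s=\lceil\log^2M\rceil$. For each block $B$, take a set $D_B$ of $M$ new features. Put $D=\bigcup_BD_B$ and $E=D\cup\{f\}$.

Independently for each block $B$, choose distinct marked features $e_x\in D_B$, for $x\in B$, uniformly at random. Put $\tau(e_x)=x$, and give every other member of $D_B$ an independent uniform type in $B$. Put $\tau(f)=f$. Note that $\rho\tau$ is not random.

For $S\subseteq E$, call a block $B$ *full* if $|S\cap D_B|\ge s$. Let $U(S)\subseteq F$ be the union of the full blocks, and let $S^*$ be the union of the sets $S\cap D_B$ over the full blocks. Call $A\subseteq E$ *admissible* if $|A|\le k$ or if $A$ contains at most $t$ unmarked members of $D$. Define
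$$\beta(S)=\max_{A\subseteq S\text{ admissible}}\mu\big(\tau(S^*\cup A)\big),\qquad H(S)=\max_{A\subseteq S,\ |A|\le k}\nu\big(U(S)\cup\rho\tau(A)\big).$$
Both are evaluation functions, since $S^*$ and $U(S)$ grow with $S$. The function $H$ is not random and does not depend on $\mu$.

**Step 1: $\beta$ is hidden in $H$.** Suppose that $\tau(S^*)=U(S)$ and that $S\setminus S^*$ contains at most $t$ marked features. Then every admissible $A\subseteq S$ satisfies $|A\setminus S^*|\le k$. Indeed, either $|A|\le k$, or $A\setminus S^*$ consists of at most $t$ marked features, at most $t$ unmarked members of $D$, and possibly $f$.

Applying (2) to $\tau(A\setminus S^*)$ gives $\beta(S)\le H(S)$. All sets of size at most $k$ are admissible, so (2) also gives the reverse inequality.

The two suppositions fail with total probability at most
$$m(1-1/m)^{s-m}+2^m(s/M)^{t+1}=o(M^{-d}),$$
because $d<t+1$. Since $|E|=O(M)$, Lemma 2 applies for large $M$, and the same $M$ works for both choices of $\mu$. Fix this $M$ and an outcome with $|I_\beta(f)-I_H(f)|\le2\epsilon$.

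**Step 2: an expansion of $\beta$ is hidden in an expansion of $\mu$.** Add $L$ copies of every marked feature and take the shuffled expansion $\pi$. Then $\mu^+=\mu\tau\pi$ is a fixed expansion of $\mu$, and $\beta\pi\le\mu^+$.

Given $S$, choose one member of $S$ of each type that occurs in it. If the image of the chosen set under $\pi$ is admissible, then $\beta\pi(S)=\mu^+(S)$. Otherwise at least $t+1$ chosen features are sent to unmarked members of $D$. This has probability at most
$$2^m(M/L)^{t+1}=o(L^{-d})\qquad\text{as }L\to\infty.$$
There are $O(L)$ features. For large $L$, Lemmas 1 and 2 therefore give $|I_\beta(f)-I_\mu(f)|\le2\epsilon$, which completes the proof. ∎

### A.IV Proof of Theorem 3

By induction on $i$, the partition $\mathcal P_i$ of an expansion $\nu\pi$ consists of the preimages of the blocks of the corresponding partition of $\nu$. In particular, duplicates always share a block, and $\mathrm{MCI}^{(k)}$ is duplication invariant.

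**Upper envelope.** Let $I$ be duplication invariant with exponent $d$. Put $k=2\lfloor d\rfloor+1$ and $v=\mathrm{MCI}^{(k)}_\nu(f)$. After passing to an expansion, we may assume that $f$ has a duplicate $f'\ne f$. Define
$$\omega(S)=\min\{\nu(S),\ \nu(S\setminus\{f\})+v\}.$$
This is an evaluation function. It equals $\nu$ on sets that omit $f$, and $\mathrm{MCI}_\omega(f)\le v$.

Let $S=U\cup A$ be a $k$-visible set containing $f$. If $f\in U$, then $f'\in U$, so $\nu(S)=\nu(S\setminus\{f\})$. Otherwise $S\setminus\{f\}=U\cup(A\setminus\{f\})$, so $\nu(S)-\nu(S\setminus\{f\})\le v$. In both cases $\omega(S)=\nu(S)$. Theorem 2 gives
$$I_\nu(f)=I_\omega(f).\tag{3}$$
If $I$ never exceeds MCI, the right side is at most $v$.

**Attainment.** For a constant $b\ge1$, modify the definition of $\mathrm{MCI}^{(k)}$ by using the finest partition $\mathcal P_i$ that has at most $b$ blocks. The resulting score is duplication invariant and lies between $0$ and $\mathrm{MCI}^{(k)}$. It is computed in at most $b$ rounds of $O(2^bn^k)$ queries. It equals $\mathrm{MCI}^{(k)}$ whenever $|F|\le b$.

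**Detection.** The scores just constructed have the dummy property, so $d^*\le\kappa$. If $d<\lfloor\kappa/2\rfloor$, then $2\lfloor d\rfloor+1<\kappa$, so $v=0$ above and $f$ is a dummy of $\omega$. By (3), every score of exponent $d$ with the dummy and duplication invariance properties has $I_\nu(f)=0$. ∎

### A.V Proof of Theorem 4

In both cases, all sets with fewer than $k$ features have value $0$. With any parameter below $k$, the limit partition is therefore $\{F\}$ and the visible MCI is zero. Since $\Delta(f,R\setminus\{f\},\nu)=1$, we have $\kappa(\nu,f)=k$.

**Part 1.** The lower bound follows from Theorem 3. For $k=2$, truncated MCI gives the upper bound. For $k\ge3$ we analyze the minimax contribution on an arbitrary evaluation function $\nu$. Note that $1\le r-t\le t$.

Put $V=\nu(F)$. Since $v_J(C)\le V$, we have $W(C)\le v_J(C)\le\mathrm{MCI}_\nu(f)$. On the pure interaction of $R$, the singletons of $R\setminus\{f\}$ form a frame with $W=1$. It remains to prove duplication invariance and the query bound.

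Call a frame *good* if $W(C)>0$, and call a set $S$ *strong* if $\nu(S\cup\{f\})\ge V/2$. A good frame satisfies $v_J(C)>3V/4$ and $\nu(F\setminus C_j)<V/4$ for all $J$ and $j$. This has two consequences.

**(A)** Every strong set meets every $C_j$. Indeed, if $S$ misses $C_j$, then $S\cup\{f\}\subseteq F\setminus C_j$.

**(B)** If $|J|=t$ and $B,B'$ are transversals of $[r]\setminus J$, then some transversal $A$ of $J$ makes both $A\cup B$ and $A\cup B'$ strong. To see this, draw $A$ from an optimal strategy. The nonnegative variable $V-\Delta(f,A\cup B,\nu)$ has mean less than $V/4$. By Markov's inequality, $A\cup B$ is strong with probability greater than $1/2$. The same holds for $B'$.

*Duplication invariance.* Let $C$ be good and $x\in C_j$. Applying (B) with $j\notin J$ and $x\in B$ gives a strong set whose only member in $C_j$ is $x$. Replacing $x$ by a duplicate keeps the set strong, so by (A) the duplicate also lies in $C_j$. Thus each $C_j$ is closed under taking duplicates.

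Now eliminate a duplicate $x'\ne f$ of a feature $x$. Any frame on the remaining features extends to $F$ by adding $x'$ to the part that contains $x$, if there is one. This preserves the values $\nu(F\setminus C_j)$ and only repeats rows or columns of the games, so it preserves $W$. By the previous paragraph, every good frame on $F$ is such an extension. The score is therefore unchanged.

*The algorithm.* We describe a deterministic procedure that returns at most one frame. We show that if $C$ is any good frame, then the procedure returns $C$ up to reordering.

1. Start with the strong set $T=F$. While $|T|\ge2r(t+1)$, split $T$ into $r$ parts of size at least $\lfloor|T|/r\rfloor$. Replace $T$ by a strong set obtained by deleting one part and taking the union with a $t$-set.

   Such a set exists. By (A), $T$ contains a transversal $B$ of $r-t$ indices. Some part misses $B$, and (B) supplies the $t$-set. The new size is at most $|T|-|T|/r+1+t\le(1-\frac1{2r})|T|$. There are thus $O(\log n)$ rounds, each with $O(n^t)$ queries.

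2. Now $T$ has bounded size. Find a strong set $A\cup B$ with $B\subseteq T$, $|B|=r-t$ and $|A|=t$, using $O(n^t)$ queries. It exists by (A) and (B). By (A) it is a transversal $\{c_1,\dots,c_r\}$ of $[r]$. Reorder $C$ so that $c_j\in C_j$.

3. For each $J$ of size $t$, put $B_J=\{c_j:j\notin J\}$. Let $X_J$ be the union of all $t$-sets $A$ for which $A\cup B_J$ is strong. Let $Y_J$ be the union of all $(r-t)$-sets $B$ for which $X_J\cup B$ is strong. This takes $O(n^t)$ queries.

   By (A), we have $X_J\subseteq\bigcup_{j\in J}C_j$, and so each such $B$ is a transversal of $[r]\setminus J$. Conversely, (B) applied to $B_J$ and any transversal $B$ shows that $X_J\cup B$ is strong. Hence $Y_J=\bigcup_{j\notin J}C_j$. Return the sets $\bigcap_{J\not\ni j}Y_J$, which equal $C_j$ because $1\le t\le r-1$.

If a step fails or the result is not a frame, then no good frame exists, and we output $0$. Otherwise the score equals $\max\{0,W(C)\}$ for the returned frame $C$, whether or not it is good.

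It remains to estimate the values of a bounded number of games, each with at most $n^t$ rows and $n^t$ columns. Grigoriadis and Khachiyan [17] give a randomized algorithm that, for fixed accuracy, finds approximately optimal strategies of an $a\times b$ game with bounded entries while reading $O((a+b)\log(a+b))$ entries in expectation. Sampling from these strategies estimates the value. Stopping long runs and taking medians gives any constant confidence with $O(n^t\log n)$ queries in the worst case.

**Part 2.** Truncated MCI gives $d^*\le k-1$. Conversely, let $I$ have the dummy and duplication invariance properties and exponent $d<k-1$. Add copies of members of $R'$ until there are $M$ features other than $f$. Let $R^+$ consist of $R'$ and these copies, and call the expansion $\nu^+$.

Run the refinement with parameter $2k$. By induction, $R^+$ stays inside one block. Indeed, a union $U$ of blocks then either contains $R^+$ or lies in $R$. For $|A|\le2k$, the value $\nu^+(U\cup A)$ is $1$ in the first case and $\mathbf 1[R\subseteq U\cup A]$ in the second. Neither value distinguishes members of $R^+$.

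For large $M$, the same two cases show that
$$\omega(S)=\mathbf 1\big[R\subseteq S\text{ or }|S\setminus\{f\}|>3k\big]$$
agrees with $\nu^+$ on its $2k$-visible sets. Since $2k\ge2\lfloor d\rfloor+1$, Theorem 2 gives $I_\omega(f)=I_\nu(f)$.

Randomly permute the features other than $f$ in $\omega$. The result is $(3k/M)^{k-1}$-hidden in $\mathbf 1[|S\setminus\{f\}|>3k]$, where $f$ is a dummy. For each $\epsilon>0$ and large $M$, Lemmas 1 and 2 give $|I_\nu(f)|\le2\epsilon$. Hence $I_\nu(f)=0$. ∎

### A.VI Proof of Theorem 5

By Valiant and Vazirani [20], it suffices to distinguish, in randomized polynomial time, unsatisfiable formulas from formulas with exactly one satisfying assignment. Let $\varphi$ have $m$ variables. Choose a prime $p$ with $(64m)^8<p\le2(64m)^8$, and put $h=\lfloor p/(32m)\rfloor$ and $\ell=p^4$. Then $h^8>p^7$ and $8hm\le p/4$.

Since $p$ is polynomial in $m$, constructing the finite fields below and finding roots in them take deterministic polynomial time [21, 22].

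**A code.** Identify $\mathbb F_p^8$ with $\mathbb F_\ell^2$, and fix an irreducible $\Lambda\in\mathbb F_p[X]$ of degree $m$. For $w\in\{0,1\}^m$, let $P$ be the polynomial of degree less than $m$ with coefficients $w$. Put $P_i=P^{h^i}\bmod\Lambda$ and
$$\Gamma_w(x)=(P_0(x),\dots,P_7(x))\in\mathbb F_\ell^2\qquad(x\in\mathbb F_p).$$
This is the code of Parvaresh and Vardy [18]. We include its decoding argument, in the style of [19].

**Lemma 3.** *Given $Z\subseteq\mathbb F_\ell^2$ with $|Z|\le p^7$, one can list in polynomial time all $w$ such that $\Gamma_w(x)\in Z$ for at least $p/4$ values of $x$.*

*Proof.* Since $|Z|<h^8$, linear algebra gives a nonzero $\Psi\in\mathbb F_p[Y_0,\dots,Y_7]$ that vanishes on $Z$ and has degree less than $h$ in each variable. For such a $w$, the polynomial $\Psi(P_0,\dots,P_7)$ has degree less than $p/4$ and at least $p/4$ roots, so it is zero. Thus $P$ is a root of $\Psi(Y,Y^h,\dots,Y^{h^7})$ in the field $\mathbb F_p[X]/(\Lambda)$. This univariate polynomial has degree less than $h^8$. It is nonzero because distinct monomials of $\Psi$ give distinct powers of $Y$. We find and test all its roots. ∎

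**The functions.** Let $E=\{f\}\cup(\mathbb F_p\times\mathbb F_\ell^2)$, and call $\{x\}\times\mathbb F_\ell^2$ *plane $x$*. A plane is *dense* in $S$ if it contains at least $p^6$ members of $S$. Let $H(S)=1$ if at least $p/4$ planes are dense in $S$, and $H(S)=0$ otherwise. Then $I_H(f)=0$.

Fix an $\mathbb F_p$-linear map $\lambda:\mathbb F_\ell\to\mathbb F_p$ that is the identity on $\mathbb F_p$. Given $w$, assign types in $\mathbb F_p$ as follows. The feature $f$ has type $0$. If $\Gamma_w(x)=(u,v)$, then the point $(x,y,z)$ has type
$$x+\lambda\big(z-v-u(y-u)\big).$$
Mark the point $e_x=(x,u,v)$, which has type $x$. Define
$$\beta_w(S)=\mathbf 1[S\text{ contains all }p\text{ types}]\cdot\mathbf 1[H(S)=1\text{ or }S\text{ contains at least }p/2\text{ marked points}].$$

Each type has exactly $\ell^2$ points, not counting $f$. Let $E^+=\{f\}\cup(\mathbb F_p\times\mathbb F_\ell^2\times[\ell^2])$, where $(j,\cdot,\cdot)$ has type $j$. Let $\pi_w:E^+\to E$ fix $f$ and send $\{j\}\times\{\Gamma_w(j)\}\times[\ell^2]$ bijectively, in lexicographic order, onto the points of type $j$. It sends every other $(j,\cdot,\cdot)$ to $e_j$.

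Let $G^+(S)$ indicate that $S\subseteq E^+$ contains all $p$ types. This function does not depend on $w$. It is an expansion of a pure interaction containing $f$, so $I_{G^+}(f)\ge1$.

**Every disagreement reveals $w$.** We claim that, given $S$, one can compute in polynomial time a list containing all $w$ with $\beta_w(S)\ne H(S)$. The same holds for all $w$ with $\beta_w\pi_w(S)\ne G^+(S)$. There are three cases.

*Case 1: $H(S)=0$ and $\beta_w(S)=1$.* At least $p/4$ marked points of $S$ lie in planes that are not dense. Apply Lemma 3 to the set of coordinates $(y,z)$ of all members of $S$ in such planes. This set has at most $p^7$ elements.

*Case 2: $H(S)=1$ and $\beta_w(S)=0$.* Then $S$ misses some type $j$, and we try every $j$. In each dense plane $x$, the set $S$ avoids the line
$$z=uy+v-u^2+j-x,\qquad\text{where }(u,v)=\Gamma_w(x).$$
For fixed $j$ and $x$, this formula is a bijection between pairs $(u,v)$ and the $\ell^2$ non-vertical lines.

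Consider $N\ge p^6$ points of a plane. A random non-vertical line contains a given point with probability $1/\ell$, and two given points with probability at most $1/\ell^2$. The number of points it contains therefore has mean $N/\ell$ and variance at most $N/\ell$. By Chebyshev's inequality, at most $\ell^3/N\le p^6$ such lines avoid all $N$ points.

Over all dense planes, the avoided lines give at most $p^7$ pairs $(u,v)$. These include $\Gamma_w(x)$ for at least $p/4$ values of $x$, so Lemma 3 applies.

*Case 3: $\beta_w\pi_w(S)\ne G^+(S)$.* Then $S$ contains all types, while $\pi_w(S)$ contains fewer than $p/2$ marked points. Choose a member $(j,\zeta_j,i_j)$ of $S$ for each $j\ne0$. For more than $p/2-1\ge p/4$ values of $j$ we must have $\zeta_j=\Gamma_w(j)$. Apply Lemma 3 to the set of the $\zeta_j$.

**The reduction.** Build a circuit that, on input $S\subseteq E$, computes the list. It outputs $\beta_w(S)$ if some listed $w$ satisfies $\varphi$, and $H(S)$ otherwise. Build a second circuit on $E^+$ in the same way from $\beta_w\pi_w$ and $G^+$. Both can be constructed in polynomial time.

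If $\varphi$ is unsatisfiable, the circuits compute $H$ and $G^+$, and their scores for $f$ differ by at least $1$. If $w$ is the only satisfying assignment, they compute $\beta_w$ and $\beta_w\pi_w$, and their scores are equal by Lemma 1.

Estimates accurate to $1/5$ therefore differ by at least $3/5$ in the first case and by at most $2/5$ in the second. After taking medians of repeated runs, we distinguish the two cases with probability at least $2/3$. Hence $\mathrm{NP}=\mathrm{RP}$. ∎
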